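# From approximate Minty solutions to approximate equilibria: linear bounds for semialgebraic games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate how far an ε-solution of the Minty Variational Inequality of a game is from being a Nash equilibrium, for continuously differentiable costs on closed convex strategy sets. If each cost satisfies a nontrivial polynomial equation of degree $p$ in its value and $q$ in the player's own strategy, every ε-solution is a $(12p+5)q\,\varepsilon$-equilibrium, and no constant below $4pq$ is valid. A piecewise version gives a linear bound for all semialgebraic costs. For costs that are polynomials of degree $d$ in the player's own strategy, the best constant is the sum of harmonic numbers $H_{\lfloor d/2\rfloor}+H_{\lceil d/2\rceil}$. These results need no convexity of the costs, monotonicity, Lipschitz continuity or boundedness. We also show that all games definable in an o-minimal expansion of the real field admit linear bounds, with game-dependent constants, if and only if the expansion is polynomially bounded.

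**Keywords** Nash games · Minty variational inequalities · Inexact solutions · Semialgebraic functions

**Mathematics Subject Classification** 90C33 · 91A10 · 49J40 · 14P10

## 1 Introduction

Nash Equilibrium Problems (NEP) are often solved through the Variational Inequality (VI) or the Minty Variational Inequality (MVI) built from the players' partial gradients (see Minty 1962; Facchinei and Pang 2003). Many algorithms, notably those that average their iterates, come with guarantees on the inexactness in the MVI (see e.g. Nemirovski 2004). What matters to a player, however, is the gain available from a unilateral deviation. It is therefore useful to know when the first error bounds the second up to a constant factor.

Relations between inexact VIs and MVIs go back to Lignola and Morgan (1994). The work closest to ours is Bigi et al. (2023), which gives two ways to pass from an ε-solution of the MVI to an approximate equilibrium. The first goes through the VI. It needs a Lipschitz operator, bounded strategy sets and convex players' problems, and it gives an error of order $\sqrt\varepsilon$. The second is their Theorem 3.5, which gives the error $\varepsilon/\bar\lambda$ provided that, along every unilateral deviation, the intermediate point of the Mean-value Theorem can be chosen in a fixed interval $[\bar\lambda,1)$ with $\bar\lambda>0$. They verify this condition for player-quadratic costs, obtaining $2\varepsilon$. The condition already fails for the penalty term $\max\{x,0\}^2$ (Remark 1).

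A passage through the VI is also used for mean-field equilibria in Bayraktar et al. (2026). For structured convex games, Juditsky et al. (2011) bound the Nash error of the output of a specific algorithm, whereas our bounds concern every inexact Minty solution. The complexity of VIs having an exact Minty solution is studied in Anagnostides et al. (2025). For a single player with a convex cost, our question is related to the comparison between the ε-enlargement of a subdifferential and the ε-subdifferential, which are known to differ (see Burachik et al. 1997, 2015).

We prove linear bounds without the mean-value condition. Costs are always continuously differentiable, and strategy sets are closed and convex.

- Our main result, Theorem 3.4, covers costs that are piecewise algebraic in the player's own variables, and hence all semialgebraic costs. Its constant depends only on the degrees of the pieces and is optimal within a factor $17/4$.
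- For player-polynomial costs of degree $d$, Theorem 3.6 gives the exact constant, which is $2\log d+O(1)$. The mean-value approach cannot give less than order $d^2$ on this class.
- Theorem 3.7 characterizes the o-minimal structures whose games all admit a linear bound. In particular, such a bound exists for costs that are real analytic near a compact feasible set.
- For Lipschitz operators on bounded sets, a linear bound can fail. Proposition 3.8 gives the exact worst case for small ε, which has order $\varepsilon\log(1/\varepsilon)$.

Section 2 introduces the problems and recalls the exact case. Section 3 contains the inexact relations, followed by the instances that show their sharpness.

## 2 The exact case

Let $X\triangleq X_1\times\dots\times X_N\subseteq\mathbb R^n$, where each $X_\nu\subseteq\mathbb R^{n_\nu}$ is nonempty, closed and convex. Let the costs $\theta_\nu:X\to\mathbb R$ be continuously differentiable, with derivatives at boundary points taken relative to $X$, and set

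$$F(x)\triangleq\big[\nabla_{x^\nu}\theta_\nu(x^\nu,x^{-\nu})\big]_{\nu=1}^N .$$

These assumptions hold throughout the paper. The two problems are

$$\text{find }\bar x\in X:\quad F(x)^T(x-\bar x)\ge 0\quad\forall x\in X,\tag{MVI}$$

$$\text{find }\bar x\in X:\quad \theta_\nu(\bar x)\le\theta_\nu(x^\nu,\bar x^{-\nu})\quad\forall x^\nu\in X_\nu,\ \ \nu=1,\dots,N.\tag{NEP}$$

Given $\bar x\in X$, a player ν and a deviation $x^\nu\in X_\nu$, we consider the *gain*

$$\psi(t)\triangleq\theta_\nu(\bar x)-\theta_\nu(x_t),\qquad x_t\triangleq\big(\bar x^\nu+t(x^\nu-\bar x^\nu),\bar x^{-\nu}\big),\qquad t\in[0,1].$$

Only block ν of $x_t-\bar x$ can be nonzero, so

$$\psi(0)=0,\qquad t\psi'(t)=-F(x_t)^T(x_t-\bar x).\tag{1}$$

The exact relation needs no further assumption. It is the known increase-along-rays property of Minty solutions (see Crespi et al. 2004), applied to one player at a time.

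**Proposition 2.1** (NEP ⟵ MVI) *Every solution to (MVI) is a solution to (NEP).*

*Proof* By (1), every gain satisfies $\psi'\le0$ on $(0,1]$. Hence $\psi(1)\le0$. □

## 3 The inexact case

For $\varepsilon\ge0$, the inexact problems are

$$\text{find }\bar x\in X:\quad F(x)^T(x-\bar x)\ge-\varepsilon\quad\forall x\in X,\tag{ε-MVI}$$

$$\text{find }\bar x\in X:\quad \theta_\nu(\bar x)\le\theta_\nu(x^\nu,\bar x^{-\nu})+\varepsilon\quad\forall x^\nu\in X_\nu,\ \ \nu=1,\dots,N.\tag{ε-NEP}$$

By Proposition 2.1, we may take $\varepsilon>0$ in all the proofs. If $\bar x$ solves (ε-MVI), then (1) gives

$$t\psi'(t)\le\varepsilon\qquad\forall t\in[0,1],\tag{2}$$

and we have to bound $\psi(1)$. Since $1/t$ is not integrable at zero, some information on ψ besides (2) is needed. We first restate (2) in terms of the time at which the gain reaches a given level.

**Lemma 3.1** *Let $\bar x$ solve (ε-MVI) with $\varepsilon>0$, and let ψ be a gain with $\ell\triangleq\psi(1)/\varepsilon>0$. Then*

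$$\tau(y)\triangleq\min\{t\in[0,1]:\psi(t)=\varepsilon y\},\qquad y\in(0,\ell),$$

*is well defined and positive, and*

$$\tau(y')\ge e^{\,y'-y}\,\tau(y)\qquad\text{whenever }0<y\le y'<\ell.\tag{3}$$

*Proof* Since ψ is continuous and $\psi(0)=0$, the intermediate value theorem shows that τ is well defined, positive and increasing. Integrating $\psi'(t)\le\varepsilon/t$ from $\tau(y)$ to $\tau(y')$ gives $y'-y\le\log(\tau(y')/\tau(y))$. □

The next two lemmas show that a function satisfying (3) can lie on an algebraic curve only over a set of bounded measure. We write $|E|$ for the Lebesgue measure of $E\subseteq\mathbb R$.

The first lemma is a maximal version of the known estimate $|\{P'/P>\eta\}|\le2\deg P/\eta$. For estimates of this kind, see Loomis (1946), Borwein and Erdélyi (1995) and Borwein et al. (1996). The proof combines F. Riesz's rising sun argument with a Cauchy transform.

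**Lemma 3.2** *Let $P$ be a real polynomial of degree at most $p$, and let $\eta>0$. Each of the open sets*

$$E^+(P)\triangleq\{y:\ |P(y')|>e^{\eta|y'-y|}|P(y)|\text{ for some }y'>y\},$$

$$E^-(P)\triangleq\{y:\ |P(y')|>e^{\eta|y'-y|}|P(y)|\text{ for some }y'<y\}$$

*has measure at most $2p/\eta$.*

*Proof* By reflection, it suffices to treat $E^+(P)$. For $\delta>0$, set $Q\triangleq P^2+\delta$ and

$$v(y)\triangleq\tfrac12\log Q(y)-\eta y,\qquad E_\delta\triangleq\{y:\ v(y')>v(y)\text{ for some }y'>y\}.$$

Each point of $E^+(P)$ belongs to $E_\delta$ for all small δ. By Fatou's lemma, it is enough to prove $|E_\delta|\le2p/\eta$.

The function $v$ is smooth, and $v'(y)\to-\eta$ as $y\to+\infty$. Hence $E_\delta$ is open and bounded above. If $y$ belongs to a component of $E_\delta$ with right endpoint $b$, then

$$v(y)\le v(b).\tag{4}$$

Indeed, a maximizer $y^*$ of $v$ on $[y,+\infty)$ is not in $E_\delta$, so $y^*\ge b$. Since $b\notin E_\delta$, we get $v(y)\le v(y^*)\le v(b)$.

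Take finitely many components, with right endpoints $b_1<\dots<b_r$, and a point $a_i$ in the $i$-th one. Then $a_1<b_1<a_2<\dots<b_r$. It suffices to show that every set $U\triangleq\bigcup_i[a_i,b_i]$ obtained in this way has measure at most $2p/\eta$. For $z\in\mathbb C\setminus U$ and $s$ in the interior of $U$, define

$$h(z)\triangleq\exp\Big(\frac12\int_U\frac{d\sigma}{z-\sigma}\Big),\qquad g(s)\triangleq\frac1\pi\prod_{i=1}^r\Big|\frac{s-a_i}{s-b_i}\Big|^{1/2}.$$

The integral has imaginary part in $(-\pi,\pi)$, so $\operatorname{Re}h>0$. Moreover, $h(z)=1+|U|/(2z)+O(|z|^{-2})$ at infinity, and

$$h(z)^2=\prod_{i=1}^r\frac{z-a_i}{z-b_i}=1+\sum_{i=1}^r\frac{\gamma_i}{z-b_i},\qquad\gamma_i=(b_i-a_i)\prod_{k\ne i}\frac{b_i-a_k}{b_i-b_k}>0.\tag{5}$$

In the interior of $U$, the boundary values of $h$ are $-\mathrm i\pi g$ from above and $\mathrm i\pi g$ from below. At the endpoints, $h$ has at most inverse square root singularities. Cauchy's formula therefore gives $h(z)=1+\int_Ug(s)(z-s)^{-1}ds$. Consequently,

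$$\int_Ug(s)\,ds=\frac{|U|}2,\qquad\operatorname{Re}\int_U\frac{g(s)}{s-z}\,ds=1-\operatorname{Re}h(z)\le1\quad\forall z\notin U.\tag{6}$$

The rational function in (5) is decreasing between its poles and equals $-\pi^2g^2$ on each $(a_i,b_i)$. Thus $g$ increases from $0$ to $+\infty$ on each of these intervals. For every $\lambda>0$, the set $\{g>\lambda\}$ is then a union of intervals $(s_i,b_i)$, and (4) gives $\int_{\{g>\lambda\}}v'\ge0$. Integrating in λ yields $\int_Ugv'\ge0$. Here Fubini's theorem applies because $g$ is integrable and $v'$ is bounded on $U$.

Finally, $Q$ has at most $2p$ zeros $z_k$, counted with multiplicity, and none is real. Since $v'(s)=\frac12\sum_k\operatorname{Re}(s-z_k)^{-1}-\eta$, relations (6) give

$$0\le\int_Ugv'\le p-\frac{\eta|U|}{2}.\qquad\square$$

The second lemma uses the principle behind Newton polygons: a sum cannot vanish when one term outweighs all the others together.

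**Lemma 3.3** *Let $\tau:(0,\ell)\to(0,+\infty)$ satisfy (3). Let $P(t,y)=\sum_{j=0}^qP_j(y)t^j$ be a nonzero real polynomial with $\deg P_j\le p$ for all $j$. Then*

$$\big|\{y\in(0,\ell):P(\tau(y),y)=0\}\big|\le(12p+5)q.$$

*Proof* Call this set $Z$. It is measurable because τ is monotone. Let $J\triangleq\{j:P_j\not\equiv0\}$, with smallest element $j_-$ and largest element $j_+$. If $j_-=j_+$, then $Z$ is finite. So assume $j_-<j_+$.

Take $\eta=1/3$ in Lemma 3.2. Remove from $Z$ the sets $E^+(P_j)$ for $j\in J\setminus\{j_+\}$, the sets $E^-(P_j)$ for $j\in J\setminus\{j_-\}$, and the finitely many zeros of the $P_j$, $j\in J$. There are at most $2q$ sets of the first two kinds, each of measure at most $6p$. The remaining set $G$ thus satisfies

$$|Z|\le12pq+|G|.\tag{7}$$

For $y\in G$ and $j\in J$, let $A_j(y)\triangleq|P_j(y)|\tau(y)^j>0$. Take $y\le y'$ in $G$ and $j<k$ in $J$. Since $y\notin E^+(P_j)$ and $y'\notin E^-(P_k)$,

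$$|P_j(y')|\le e^{(y'-y)/3}|P_j(y)|,\qquad|P_k(y')|\ge e^{-(y'-y)/3}|P_k(y)|.$$

Together with (3), this gives

$$\frac{A_k(y')}{A_j(y')}\ge e^{(k-j-2/3)(y'-y)}\,\frac{A_k(y)}{A_j(y)}.\tag{8}$$

The sets $G_j\triangleq\{y\in G:A_j(y)=\max_{k\in J}A_k(y)\}$ cover $G$. For nonempty $G_j$, let $\alpha_j\triangleq\inf G_j$ and $\beta_j\triangleq\sup G_j$. Fix $y\in G_j$, and use (8) to compare it with points of $G_j$ approaching $\beta_j$ or $\alpha_j$. Since $A_k\le A_j$ at those points, we obtain, for $k\in J$,

$$\frac{A_k(y)}{A_j(y)}\le\begin{cases}e^{-(k-j-2/3)(\beta_j-y)}&\text{if }k>j,\\[2pt] e^{-(j-k-2/3)(y-\alpha_j)}&\text{if }k<j.\end{cases}$$

Suppose that both of the following hold: $j=j_+$ or $\beta_j-y\ge5/2$; and $j=j_-$ or $y-\alpha_j\ge5/2$. Then

$$\sum_{k\in J\setminus\{j\}}\frac{A_k(y)}{A_j(y)}\le2\sum_{i\ge1}e^{-\frac52(i-\frac23)}=\frac{2e^{-5/6}}{1-e^{-5/2}}<0.95,$$

which contradicts $P(\tau(y),y)=0$.

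Hence $G$ is covered by the intervals $[\beta_j-5/2,\beta_j]$ with $j\ne j_+$ and $[\alpha_j,\alpha_j+5/2]$ with $j\ne j_-$. There are at most $2q$ of them, so $|G|\le5q$. The claim follows from (7). □

Let $Y$ be a convex set. We say that $f:Y\to\mathbb R$ is *of type* $(p_i,q_i)_{i=1}^m$ if there are real polynomials $P_1(x,w),\dots,P_m(x,w)$ such that:

- $P_i$ has degree at most $p_i$ in the scalar $w$ and total degree at most $q_i$ in $x$;
- no $P_i$ vanishes identically on $Y\times\mathbb R$;
- for every $x\in Y$, $P_i(x,f(x))=0$ for at least one $i$.

For instance, a quotient of two polynomials of degree at most $q$ is of type $(1,q)$, and its $p$-th root is of type $(p,q)$. The index $i$ may depend on $x$ in an arbitrary way, so piecewise definitions are allowed.

**Theorem 3.4** ($(c_1\varepsilon)$-NEP $\xleftarrow{\text{alg.}}$ ε-MVI) *Let $\bar x$ be a solution to (ε-MVI), and assume that $\theta_\nu(\bullet,\bar x^{-\nu})$ is of type $(p_i,q_i)_{i=1}^m$ on $X_\nu$ for all ν. Then $\bar x$ is a solution to ($(c_1\varepsilon)$-NEP), where*

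$$c_1\triangleq\sum_{i=1}^m(12p_i+5)\,q_i .$$

*If all $p_i,q_i\ge1$, the statement is false for every constant smaller than $4\sum_ip_iq_i$.*

*Proof* Fix ν and the corresponding polynomials $P_i$. Viewed as a polynomial in $w$, each $P_i$ has a coefficient that is nonzero at some point of $X_\nu$. That coefficient has finitely many zeros on each segment issuing from that point, so it is nonzero on a dense, relatively open subset of $X_\nu$. Hence the deviations $x^\nu$ such that $P_i(x^\nu,\bullet)\not\equiv0$ for all $i$ are dense in $X_\nu$. By continuity of $\theta_\nu$, it suffices to prove $\psi(1)\le c_1\varepsilon$ for these deviations.

We may assume $\ell=\psi(1)/\varepsilon>0$. Define

$$\widetilde P_i(t,y)\triangleq P_i\big(\bar x^\nu+t(x^\nu-\bar x^\nu),\ \theta_\nu(\bar x)-\varepsilon y\big).$$

This polynomial has degree at most $q_i$ in $t$ and at most $p_i$ in $y$. It is nonzero because $\widetilde P_i(1,\bullet)\not\equiv0$. With τ as in Lemma 3.1, we have $\theta_\nu(x_{\tau(y)})=\theta_\nu(\bar x)-\varepsilon y$. Therefore the sets $\{y:\widetilde P_i(\tau(y),y)=0\}$ cover $(0,\ell)$, and Lemma 3.3 gives $\ell\le c_1$.

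The last claim is proved in instance 1 at the end of this section. □

The constant does not depend on the dimension, the number of players, the strategy sets or the coefficients of the polynomials. The dependence of the costs on the rivals' variables need not be algebraic.

**Corollary 3.5** ($(c_2\varepsilon)$-NEP $\xleftarrow{\text{semialg.}}$ ε-MVI) *Assume that each cost is the restriction to $X$ of a semialgebraic function. Choose $m,p,q$ so that, for each ν, the relation $w=\theta_\nu(x)$ is described on $X\times\mathbb R$ by a Boolean combination of sign conditions on at most $m$ polynomials, of degree at most $p$ in $w$ and at most $q$ in $x^\nu$. Then every solution to (ε-MVI) is a solution to ($(c_2\varepsilon)$-NEP), where $c_2\triangleq m(12p+5)q$.*

*Proof* Fix ν and $\bar x^{-\nu}$, and discard the polynomials that then vanish identically on $X_\nu\times\mathbb R$. Suppose that none of the remaining ones vanishes at some point $(x^\nu,w)$ of the graph of $\theta_\nu(\bullet,\bar x^{-\nu})$. A small change of $w$ then preserves the signs of all the polynomials, so the graph contains a vertical segment, which is impossible. Hence the remaining polynomials satisfy the definition of type, and the proof of Theorem 3.4 bounds every gain of player ν by $c_2\varepsilon$. □

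For polynomial costs, the best constant can be computed exactly. The mean-value identity used in Bigi et al. (2023) can be read as a quadrature rule with one node. We replace it by a Gaussian rule. Let $H_k\triangleq\sum_{i=1}^k1/i$, with $H_0=0$.

**Theorem 3.6** ($(K_d\varepsilon)$-NEP $\xleftarrow{\text{polyn.}}$ ε-MVI) *Let $\bar x$ be a solution to (ε-MVI), and assume that $\theta_\nu(\bullet,\bar x^{-\nu})$ is a polynomial of degree at most $d\ge1$ for all ν. Then $\bar x$ is a solution to ($(K_d\varepsilon)$-NEP), where*

$$K_d\triangleq H_{\lfloor d/2\rfloor}+H_{\lceil d/2\rceil}.$$

*For every $d$, no smaller constant is valid.*

*Proof* Let $\mathcal L_k$ be the Legendre polynomial of degree $k$ on $[0,1]$, normalized by $\mathcal L_k(0)=1$. We use the classical identities (see Szegő 1975)

$$\mathcal L_k(1)=(-1)^k,\qquad t\,(\mathcal L_k'+\mathcal L_{k-1}')=k\,(\mathcal L_k-\mathcal L_{k-1}).$$

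They give $\int_0^1(\mathcal L_{k-1}-\mathcal L_k)\,dt/t=2/k$, and hence

$$\int_0^1\frac{1-\mathcal L_k(t)}t\,dt=2H_k.\tag{9}$$

Set $a\triangleq\lfloor d/2\rfloor$, $b\triangleq\lceil d/2\rceil$ and $\Pi\triangleq(\mathcal L_a+\mathcal L_b)/2$. The zeros $0<t_1<\dots<t_b\le1$ of Π are the nodes of the Gauss rule if $d$ is even, and of the Gauss–Radau rule with $t_b=1$ if $d$ is odd. In both cases (see Davis and Rabinowitz 1984), there are weights $\omega_i>0$ such that

$$\int_0^1R(t)\,dt=\sum_{i=1}^b\omega_iR(t_i)\quad\text{for every polynomial }R\text{ of degree at most }d-1.\tag{10}$$

Taking $R=(1-\Pi)/t$ and using (9), we get $\sum_i\omega_i/t_i=H_a+H_b=K_d$. Taking $R=\psi'$ and using (2), we get

$$\psi(1)=\sum_i\omega_i\psi'(t_i)\le\varepsilon\sum_i\frac{\omega_i}{t_i}=K_d\,\varepsilon .$$

Equality is attained in instance 2 below. □

The first values are $K_1=1$, $K_2=2$, $K_3=5/2$ and $K_4=3$. The case $d=2$ is Proposition 3.6 of Bigi et al. (2023).

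**Remark 1** In our notation, Theorem 3.5 of Bigi et al. (2023) gives the constant $1/\bar\lambda$ if every gain satisfies $\psi(1)=\psi'(\lambda)$ for some $\lambda\in[\bar\lambda,1)$. This condition may hold for costs outside our classes, so that theorem is not a special case of ours. Two examples with $N=n=1$ show that it cannot yield the results above.

(a) Let $\theta(x)=\max\{x,0\}^2$ on $[-1,1]$, and deviate from $\bar x=\delta\in(0,1)$ to $-1$. Then $\psi(1)=\delta^2$, while $\psi'(t)=0$ for $t\ge\delta$. Since δ is arbitrary, no $\bar\lambda>0$ exists. Theorem 3.4 applies, with $P_1=w$ and $P_2=w-x^2$.

(b) Let $d=2b\ge4$, let $t_1$ be the smallest zero of $\mathcal L_b$, and put $S(t)\triangleq\mathcal L_b(t)/(t-t_1)$. Define a polynomial cost of degree $d$ on $[0,1]$ by

$$\theta'(t)=(t-2t_1)S(t)^2+t_1\int_0^1S^2 .$$

Since $\int_0^1\mathcal L_bS=0$, we have $\theta(1)=\theta(0)$. On the other hand, $\theta'>0$ on $[2t_1,1]$, which forces $\bar\lambda<2t_1$. As $t_1=O(d^{-2})$ (see Szegő 1975), the constant $1/\bar\lambda$ is at least of order $d^2$, whereas $K_d=2\log d+O(1)$.

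We now ask how far linear bounds extend beyond semialgebraic costs. A natural setting is that of o-minimal expansions of the real field (see van den Dries and Miller 1996), where "definable" always allows real parameters. Such a structure is *polynomially bounded* if every definable function of one variable is $O(t^k)$ at $+\infty$ for some $k$. We use two published results.

- *Preparation theorem* (van den Dries and Speissegger 2002). Let $f:\mathbb R^k\times\mathbb R\to\mathbb R$ be definable in a polynomially bounded o-minimal expansion of the real field. There are definable sets $S_1,\dots,S_m$ covering $\mathbb R^{k+1}$, real exponents $\lambda_i$, and definable functions $B_i,\zeta_i,u_i$ such that, for $(\xi,y)\in S_i$ with $y\ne\zeta_i(\xi)$,
$$f(\xi,y)=B_i(\xi)\,|y-\zeta_i(\xi)|^{\lambda_i}\,u_i(\xi,y),\qquad|u_i(\xi,y)-1|<\tfrac12 .\tag{11}$$
- *Growth dichotomy* (Miller 1994). If an o-minimal expansion of the real field is not polynomially bounded, then it defines the exponential function.

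**Theorem 3.7** ($(C\varepsilon)$-NEP $\xleftarrow{\text{polyn. bounded}}$ ε-MVI) *Let $\mathcal S$ be an o-minimal expansion of the real field.*

*(i) Assume that $\mathcal S$ is polynomially bounded and that each cost is the restriction to $X$ of a definable function. Then there is a constant $C$, depending on the game, such that for all $\varepsilon\ge0$ every solution to (ε-MVI) is a solution to ($(C\varepsilon)$-NEP).*

*(ii) If $\mathcal S$ is not polynomially bounded, there is a definable two-player game on $[0,1]^2$, with $F$ monotone and Lipschitz continuous, for which no such constant exists.*

*Proof* *(i)* Fix ν and a definable function that agrees with $\theta_\nu$ on $X$, extended by zero to all of $\mathbb R^n$. Use it to define the gain $\psi_\xi$ for every value of the parameter $\xi=(\bar x,x^\nu,\varepsilon)$. Let $f(\xi,y)$ be the least $t\in[0,1]$ with $\psi_\xi(t)=\varepsilon y$ if there is a least one, and $0$ otherwise. Then $f$ is definable, so it has a representation (11).

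Now fix ξ as in Lemma 3.1, so that $f(\xi,\bullet)=\tau>0$ on $(0,\ell)$. The measurable sets $Y_i\triangleq\{y\in(0,\ell):(\xi,y)\in S_i\}$ cover $(0,\ell)$. The set $\{y:|y-\zeta_i(\xi)|>2|\lambda_i|\}$ consists of two half-lines. On each of them, $\lambda_i\log|y-\zeta_i(\xi)|$ is Lipschitz continuous with modulus $1/2$. If $y<y'$ belong to $Y_i$ and to the same half-line, then (3) and (11) give

$$y'-y\le\log\frac{\tau(y')}{\tau(y)}\le\frac{y'-y}2+\log3,$$

that is, $y'-y\le2\log3$. Hence $|Y_i|\le4|\lambda_i|+4\log3$, and

$$\frac{\psi(1)}\varepsilon=\ell\le4\sum_{i=1}^m\big(|\lambda_i|+\log3\big).$$

The right-hand side does not depend on ξ. Its maximum over the players is the required $C$.

*(ii)* By the growth dichotomy, the logarithm is definable. Write $x=(u,v)\in[0,1]^2$, where player 1 controls $u$ and player 2 controls $v$. Take

$$\theta_1(u,v)=-v^2\log(u+v),\qquad\theta_2(u,v)=v^2,$$

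with $\theta_1(0,0)=0$. Away from the origin, put $r\triangleq v/(u+v)\in[0,1]$. The gradient $\nabla\theta_1=(-vr,\,-2v\log(u+v)-vr)$ tends to zero at the origin, so $\theta_1$ is continuously differentiable on $X$.

We have $F(u,v)=(-vr,\,2v)^T$. Away from the origin, its Jacobian is

$$\begin{pmatrix}r^2&r^2-2r\\0&2\end{pmatrix}.$$

This matrix is bounded. Its symmetric part has nonnegative diagonal and determinant $2r^2-r^2(2-r)^2/4\ge0$. Thus $F$ is Lipschitz continuous and monotone on $X$.

For $\varepsilon\in(0,1]$, the point $\bar x=(0,\sqrt\varepsilon)$ solves (ε-MVI), because $uvr\le v^2$ gives

$$F(x)^T(x-\bar x)\ge-v^2+2v(v-\sqrt\varepsilon)=(v-\sqrt\varepsilon)^2-\varepsilon\ge-\varepsilon .$$

By moving to $u=1$, player 1 gains

$$\varepsilon\log\Big(1+\frac1{\sqrt\varepsilon}\Big)\ge\frac\varepsilon2\log\frac1\varepsilon,\tag{12}$$

which is not $O(\varepsilon)$ as $\varepsilon\to0$. □

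**Remark 2** Part (i) applies whenever $X$ is compact and the costs are real analytic on a neighbourhood of $X$. Indeed, cover $X$ by finitely many compact boxes contained in that neighbourhood. The restrictions of the costs to their union are definable in $\mathbb R_{\rm an}$, which is o-minimal and polynomially bounded (see van den Dries and Miller 1996).

For Lipschitz operators on bounded sets, the loss in (12) is the worst possible, including its leading coefficient $1/2$.

**Proposition 3.8** ($O(\varepsilon\log\frac1\varepsilon)$-NEP $\xleftarrow{\text{Lips, bound}}$ ε-MVI) *Assume that $F$ is Lipschitz continuous on $X$ with modulus $L$, that every $X_\nu$ has diameter at most $D$, and that $0<\varepsilon\le LD^2$. Then every solution to (ε-MVI) is a solution to (δ-NEP), where*

$$\delta\triangleq\frac\varepsilon2\Big(3+\log\frac{LD^2}\varepsilon\Big).$$

*For all such $L$, $D$ and ε, no smaller δ is valid.*

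*Proof* The derivative of every gain is Lipschitz continuous with modulus $M\triangleq LD^2$. Let $s\triangleq\sqrt{\varepsilon/M}\le1$. By (2), we have $\psi'(t)\le\varepsilon/s+M(s-t)$ on $[0,s]$ and $\psi'(t)\le\varepsilon/t$ on $[s,1]$. Integration gives

$$\psi(1)\le\varepsilon+\frac{Ms^2}2+\varepsilon\log\frac1s=\delta .$$

Equality is attained in instance 3 below. □

Table 1 collects the relations of this section.

**Table 1** Inexactness in the NEP guaranteed for a solution to (ε-MVI)

| Assumptions | Bigi et al. (2023) | This paper |
|---|---|---|
| Player-polynomial costs of degree $d$ | $2\varepsilon$ for $d\le2$ | $K_d\,\varepsilon$ |
| Costs of type $(p_i,q_i)_i$ in own variables | Linear under the mean-value condition | $\sum_i(12p_i+5)q_i\,\varepsilon$ |
| Costs definable in a polynomially bounded o-minimal structure | Linear under the mean-value condition | $C\varepsilon$, with $C$ game-dependent |
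| Lipschitz $F$, bounded $X$, $0<\varepsilon\le LD^2$ | $2\operatorname{diam}(X)\sqrt{L\varepsilon}$ for player-convex costs | $\frac\varepsilon2\big(3+\log\frac{LD^2}\varepsilon\big)$ |

It remains to prove the sharpness claims. In the following instances, $N=n=1$, $\bar x=0$ and $\varepsilon>0$. Thus $\bar x$ solves (ε-MVI) exactly when $x\theta'(x)\ge-\varepsilon$ on $X$.

1. [$(c_1\varepsilon)$-NEP $\xleftarrow{\text{alg.}}$ ε-MVI] For $\rho>1$ and integers $p,q\ge1$, let

   $$f_{p,q}(s)\triangleq\frac p{M_\rho}\sum_{k=1}^q\frac{\rho^ks^{1/p}}{1+\rho^ks^{1/p}}\quad(s>0),\qquad M_\rho\triangleq\frac14+\frac{2\rho^{-1/2}}{1-\rho^{-1}}.$$

   This function increases from $0$ to $pq/M_\rho$. With $\kappa(z)\triangleq z/(1+z)^2\le\min\{1/4,z,1/z\}$, we have

   $$sf_{p,q}'(s)=\frac1{M_\rho}\sum_{k=1}^q\kappa(\rho^ks^{1/p}).$$

   At most one of the numbers $\rho^ks^{1/p}$ lies in $(\rho^{-1/2},\rho^{1/2})$. Bounding the other terms by two geometric series gives $0<sf'_{p,q}(s)\le1$. Moreover, $sf'_{p,q}(s)\to0$ as $s\to0$ and as $s\to+\infty$.

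   The function $f_{p,q}$ is of type $(p,q)$. To see this, write it as $A(z)/B(z)$, where $z=s^{1/p}$ and $A,B$ are real polynomials of degree at most $q$. The product

   $$\prod_{\zeta^p=1}\big(A(\zeta z)-wB(\zeta z)\big)$$

   is nonzero, has real coefficients, and is unchanged when $z$ is multiplied by a $p$-th root of unity. It is therefore a polynomial in $(s,w)$, of degree at most $q$ in $s$ and $p$ in $w$, and it vanishes on the graph of $f_{p,q}$.

   Now let $(p_i,q_i)_{i=1}^m$ be given. For small $\gamma>0$, restrict $f_{p_i,q_i}$ to the interval between the first and the last solution of $sf'_{p_i,q_i}(s)=\gamma$. Dilating the variable and adding a constant preserve both the type and the values taken by $sf'(s)$. We can thus place the $m$ pieces end to end to form a continuous function $f$. It is continuously differentiable, since $sf'(s)=\gamma$ on both sides of each junction. After one more dilation, its domain is $[s_0,s_0+1]$ for some $s_0>0$.

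   Take $X=[0,1]$ and $\theta(x)=-\varepsilon f(s_0+x)$. This cost has the prescribed type, and $x\theta'(x)\ge-\varepsilon$. As $\gamma\to0$, the difference $\theta(0)-\theta(1)$ tends to $\varepsilon\sum_ip_iq_i/M_\rho$. This in turn tends to $4\varepsilon\sum_ip_iq_i$ as $\rho\to+\infty$.

2. [$(K_d\varepsilon)$-NEP $\xleftarrow{\text{polyn.}}$ ε-MVI] With Π as in the proof of Theorem 3.6, let $W\triangleq\Pi^2$ if $d$ is even and $W\triangleq\Pi^2/(1-t)$ if $d$ is odd. Then $W$ is a polynomial of degree $d$ that is nonnegative on $[0,1]$, equals $1$ at zero and vanishes at every node $t_i$. On $X=[0,1]$, take

   $$\theta(x)=-\varepsilon\int_0^x\frac{1-W(t)}t\,dt .$$

   This is a polynomial of degree $d$, and $x\theta'(x)=-\varepsilon+\varepsilon W(x)\ge-\varepsilon$. By (10), $\theta(0)-\theta(1)=\varepsilon\sum_i\omega_i/t_i=K_d\,\varepsilon$.

3. [δ-NEP $\xleftarrow{\text{Lips, bound}}$ ε-MVI] Let $X=[0,D]$ and $s\triangleq\sqrt{\varepsilon/L}\le D$. Define θ by

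   $$-\theta'(x)=\begin{cases}\varepsilon/s+L(s-x)&\text{if }0\le x\le s,\\ \varepsilon/x&\text{if }s\le x\le D.\end{cases}$$

   Then θ is convex and $\theta'$ is Lipschitz continuous with modulus $L$. The first branch is the tangent to the convex function $\varepsilon/x$ at $s$, so $x\theta'(x)\ge-\varepsilon$ on $X$. Finally, $\theta(0)-\theta(D)=\frac32\varepsilon+\varepsilon\log(D/s)=\delta$.

## 4 Conclusions

For continuously differentiable semialgebraic costs on closed convex strategy sets, inexactness passes linearly from the MVI to the NEP, with a constant determined by the number and the degrees of the defining polynomials. Any convergence rate for the Minty error of such a game is therefore also a rate for the players' gains from deviating. The same holds, with a game-dependent constant, in every polynomially bounded o-minimal expansion of the real field. In every other o-minimal expansion, some monotone Lipschitz game suffers a logarithmic loss.

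The bounds for polynomial costs and for Lipschitz operators on bounded sets are exact. For costs of type $(p,q)$ with $p,q\ge1$, we have placed the best constant between $4pq$ and $(12p+5)q$, but we have not determined it. Extensions to nonsmooth costs and to coupled constraints are left for future work.
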